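\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Fixed-Point Proof of the Bias and Covariance Expansions for Variance Components in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) gave the asymptotic covariance matrix and the second-order bias of variance component estimators defined by general unbiased estimating equations. We prove their theorem by a shorter route. After division by a nonrandom secant matrix, the equations say exactly that the estimation error is a fixed point of a random map $T$ with mean zero. The covariance and the bias are then read off from $T(0)$ and $T'(0)T(0)$. Under the regularity conditions that we make explicit, four moments suffice for the stochastic expansion, which is what the original argument derives. We also bound the expected remainder, a step that argument omits. The stated rate $O(N^{-3/2})$ holds with five moments and can fail with fewer.
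\end{abstract}

\section{Introduction}

Fitting a linear mixed model requires estimates of its variance components. In small area estimation, the bias and covariance of those estimates also enter the assessment of prediction error (Prasad and Rao, 1990; Datta and Lahiri, 2000). Kubokawa, Sugasawa, Tamae and Chaudhuri (2021), hereafter KSTC, treated restricted maximum likelihood (REML), the method of Fay and Herriot (1979) and a method of Prasad--Rao type as members of one class of unbiased estimating equations. Their Theorem 2.1 gives the covariance matrix and the second-order bias for the whole class without normality. It shows that neither depends on how the regression coefficients are estimated.

The proof in KSTC, the only one we know, follows the usual scheme for bias calculations (Cox and Snell, 1968; Rilstone, Srivastava and Ullah, 1996; Kosmidis and Lunardon, 2024). It expands the equations to second order, expands the inverse of their random Jacobian, and substitutes one expansion into the other. It then reduces the derivatives of the centering traces and evaluates fourth moments by cases.

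In this paper, we replace these expansions by one identity. The error $d=\widehat\psi-\psi$ satisfies $d=T(d)$ for an explicit random map $T$ with $E\{T(t)\}=0$ for every fixed $t$. A first-order Taylor formula gives $d\approx T(0)+T'(0)T(0)$, and the two terms yield the covariance and the bias. No random matrix is inverted, and second derivatives of the equations are only bounded, never computed. One orthogonality relation supplies the moments, and one norm bound removes the regression estimator.

The statement itself needs some care. KSTC leave their regularity conditions implicit and take expectations of $O_p$ remainders, and the theorem is false under its printed hypotheses alone. We therefore state the conditions and prove two assertions. The first is the expansion derived in KSTC, with only their four moments. The second is the assertion about the actual mean and covariance of $\widehat\psi$, with the remainder they state. It needs a fifth moment, and we show that no lower order is enough.

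The individual tools are classical. Controlling an expansion by a crude bound on third derivatives goes back to Cram\'er (1946), and Bhattacharya and Ghosh (1978) obtain and expand roots by a fixed-point argument. For mixed models, the closest rigorous work is Das, Jiang and Rao (2004). They treat score equations and allow the components to converge at different rates, which we do not. The covariance formula for quadratic forms is well known (Rao and Kleffe, 1988), and their martingale decomposition was used for REML by Jiang (1996). The secant matrix is that of Hadamard's lemma, and iterating $d=T(d)$ is the start of Lagrange inversion. Our contribution is to use the secant matrix so that the fixed-point map is exactly centered. The formulas are those of KSTC.

Section \ref{sec:main} introduces the fixed-point form and states the theorem. Section \ref{sec:ex} checks the conditions in two standard models and shows by example why they are imposed. The Appendix contains the proofs.

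\section{Estimating Equations as a Fixed-Point Problem}
\label{sec:main}

\subsection{Settings and regularity conditions}

The observations follow
$$
y=X\beta+u,\qquad u=Zv+\varepsilon,
$$
with known matrices $X$ and $Z$ of sizes $N\times p$ and $N\times m$. The vectors $v$ and $\varepsilon$ are independent and centered, and their covariance matrices $R_v$ and $R_e$ depend on $\psi\in\mathbb R^k$. Thus $\Cov(u)=\Sigma=R_e+ZR_vZ^\top$. Let $x$ stack $R_e^{-1/2}\varepsilon$ and $R_v^{-1/2}v$. Its coordinates have fourth moment $K_e+3$ in the first block and $K_v+3$ in the second.

Choose matrix functions $L$ and $W_1,\ldots,W_k$ of the parameter, with $LX=I$. Put $Q=I-XL$ and $C_a=Q^\top W_aQ$. The estimator of KSTC is a root in $\theta$ of
\begin{equation}
y^\top C_a(\theta)y-\tr\{C_a(\theta)\Sigma(\theta)\}=0,\qquad a=1,\ldots,k.
\label{eq:ee}
\end{equation}
Only the symmetric part of $W_a$ enters (\ref{eq:ee}), so we take $W_a$ symmetric.

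Matrices without an argument are evaluated at the true value $\psi$, and subscripts in parentheses denote partial derivatives. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm and the norms it induces on derivatives. The numbers $k,p,K_e,K_v$ are fixed and $N$ is large. The sign $\lesssim$ hides a nonrandom constant that does not depend on $N$.

For symmetric $C$ and $D$, let
\begin{align*}
h(C,D)={}&K_e\sum_{i=1}^N(R_e^{1/2}CR_e^{1/2})_{ii}(R_e^{1/2}DR_e^{1/2})_{ii}\\
&+K_v\sum_{i=1}^m(R_v^{1/2}Z^\top CZR_v^{1/2})_{ii}(R_v^{1/2}Z^\top DZR_v^{1/2})_{ii}.
\end{align*}
The $k\times k$ matrices of KSTC are
\begin{gather*}
A_{ab}=\tr(W_a\Sigma_{(b)}),\qquad
(H_a)_{bc}=\tr(W_{a(b)}\Sigma_{(c)})+\tfrac12\tr(W_a\Sigma_{(bc)}),\\
B_{ab}=\tr(W_a\Sigma W_b\Sigma),\qquad \widetilde B_{ab}=h(W_a,W_b),\\
(K_a)_{bc}=\tr(W_{a(b)}\Sigma W_c\Sigma),\qquad (\widetilde K_a)_{bc}=h(W_{a(b)},W_c).
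\end{gather*}
We assume the following.
\begin{itemize}
\item[(C1)] The coordinates of $x$ are independent.
\item[(C2)] On a fixed ball around $\psi$, the matrices $\Sigma$, $W_a$ and $XL$ are three times continuously differentiable. They and their derivatives up to order three have spectral norm $O(1)$, uniformly on the ball.
\item[(C3)] $A^{-1}=O(N^{-1})$.
\end{itemize}
KSTC use (C1) when they factorize mixed moments in their Lemma A.1. Conditions (C2) and (C3) give a precise form to the smoothness and the orders of magnitude that their proof takes for granted. Their printed hypotheses are that $XL$, $L\Sigma L^\top$ and $(XL)^\top W_aXL$ have entries of order $N^{-1}$. The first of these implies $\|XL\|=O(1)$, and we need nothing more from the three.

\subsection{Fixed-point form and the main theorem}

Put $q(C)=N^{-1}\{u^\top Cu-\tr(C\Sigma)\}$. Define a random vector $g(t)$ and a nonrandom $k\times k$ secant matrix $J(t)$ by
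$$
g_a(t)=q\{C_a(\psi+t)\},\qquad
J_{ac}(t)=\frac1N\int_0^1\tr\{C_a(\psi+t)\Sigma_{(c)}(\psi+st)\}\,ds.
$$
We have $Qy=Qu$ at every parameter value, and
$$
\Sigma(\psi+t)-\Sigma=\sum_c t_c\int_0^1\Sigma_{(c)}(\psi+st)\,ds.
$$
Hence (\ref{eq:ee}) at $\theta=\psi+t$, divided by $N$, is exactly $g(t)-J(t)t=0$. The matrix $J(t)$ is invertible near $t=0$, as shown in the proof, so the equations become
\begin{equation}
t=T(t),\qquad T(t)=J(t)^{-1}g(t).
\label{eq:fp}
\end{equation}
Set $z=T(0)$ and $w=T'(0)z$. These are, respectively, linear and quadratic in $uu^\top-\Sigma$. Finally, let
\begin{align*}
V&=A^{-1}(2B+\widetilde B)A^{-\top},\\
\mu&=A^{-1}\col_a\big[\tr\{(2K_a+\widetilde K_a)A^{-\top}\}-\tr(H_aV)\big],
\end{align*}
where $A^{-\top}=(A^{-1})^\top$ and $\col_a$ forms a column indexed by $a$.

\begin{thm}
\label{thm:main}
Assume {\rm (C1)--(C3)} and fix a sufficiently small $\delta>0$. With probability $1-O(N^{-1})$, the equations {\rm (\ref{eq:ee})} have exactly one root within distance $\delta$ of $\psi$. Let $\widehat\psi$ be any estimator that equals this root on that event.

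{\rm (a)} We have $\widehat\psi-\psi=z+w+O_p(N^{-3/2})$, where $w=O_p(N^{-1})$ and
$$
E(z)=0,\qquad \Cov(z)=V+O(N^{-3/2}),\qquad E(w)=\mu+O(N^{-3/2}).
$$

{\rm (b)} If also $\max_iE|x_i|^5=O(1)$ and $|\widehat\psi-\psi|\lesssim1+|u|^2/N$, then
\begin{equation}
\Cov(\widehat\psi)=V+O(N^{-3/2}),\qquad E(\widehat\psi-\psi)=\mu+O(N^{-3/2}).
\label{eq:main}
\end{equation}
\end{thm}

Neither $V$ nor $\mu$ involves $L$. They are the expressions of KSTC with two notational repairs. The trace in $\mu$ is missing from their theorem but present in their proof. The transposes are needed when $A$ is not symmetric; it is symmetric for their three choices of $W_a$.

Part (a) applies to every consistent root, and Sections \ref{app:cov} and \ref{app:a} replace the whole of the original proof. Part (b) supplies the step which that proof omits. Its growth condition holds whenever the parameter space is bounded. Some such condition is unavoidable, since nothing else restricts $\widehat\psi$ when there is no root near $\psi$.

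\section{Specific Models and the Role of the Conditions}
\label{sec:ex}

\subsection{Two standard models}

KSTC apply their theorem to the Fay--Herriot model, $\Sigma=\psi_1I+\mathrm{diag}(D_i)$, and to the nested error regression model, in which $\Sigma$ has diagonal blocks $\psi_1\mathbf 1\mathbf 1^\top+\psi_2I$ of sizes $n_i$. Their weights $W_a$ are
$$
\Sigma^{-1}\Sigma_{(a)}\Sigma^{-1},\qquad
\tfrac12(\Sigma^{-1}\Sigma_{(a)}+\Sigma_{(a)}\Sigma^{-1}),\qquad \Sigma_{(a)}.
$$
Suppose that the variance components are positive and that the $D_i$ or the $n_i$ are bounded. Then $\Sigma$, $\Sigma^{-1}$, the weights and their derivatives are bounded near $\psi$. If $U$ is an orthonormal basis of the column space of $X$, then $XL=UU^\top$ for ordinary least squares and $XL=U(U^\top\Sigma^{-1}U)^{-1}U^\top\Sigma^{-1}$ for generalized least squares. So (C2) holds for every $X$ of full column rank.

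For each of the three weights, $A$ is the Gram matrix of the $\Sigma_{(a)}$ in an inner product uniformly equivalent to the Frobenius one. Thus (C3) always holds in the first model. It holds in the second if the proportion of clusters with $n_i\ge2$ stays away from zero.

\subsection{Three counterexamples}

Consider $y_i=\beta+\varepsilon_i$ with $Z=0$, $\Sigma(\theta)=\sigma(\theta)I$ for $\theta>0$, true value $\psi=1$, and $\beta$ estimated by the sample mean.

\begin{prp}
\label{prp:ex}
In each case below, the printed hypotheses of KSTC hold and {\rm (\ref{eq:ee})} almost surely has a unique root, but {\rm (\ref{eq:main})} fails for that root.

{\rm (a)} $\sigma(\theta)=\theta$, $W_1=I$ and $\varepsilon_i=\tau\zeta_i$. Here the $\zeta_i$ are independent standard normal variables, and $\tau$ is a positive, bounded, nonconstant variable independent of them with $E\tau^2=1$.

{\rm (b)} $\sigma(\theta)=\theta^2$, $W_1=\mathrm{diag}(\lambda,0,\ldots,0)$ with $\lambda=1$ or $\lambda=N$, and the $\varepsilon_i$ are independent standard normal variables.

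{\rm (c)} $\sigma(\theta)=\theta+(\theta-2)_+^4$, $W_1=I$, and the $\varepsilon_i$ are independent Student $t_\nu$ variables scaled to unit variance, with $4<\nu<5$.
\end{prp}

Among (C1)--(C3), case (a) violates only (C1). Case (b) violates only (C2) when $\lambda=N$, and only (C3) when $\lambda=1$. Case (c) meets every hypothesis of Theorem \ref{thm:main}(b) except the fifth moment. Since $\nu$ can be arbitrarily close to $5$, no moment of lower order can replace it.

\appendix
\section{Proofs}

\subsection{A covariance lemma}
\label{app:cov}

\begin{lem}
\label{lem:cov}
For nonrandom symmetric $C$ and $D$, we have $Eq(C)=0$ and
$$
N^2E\{q(C)q(D)\}=2\tr(C\Sigma D\Sigma)+h(C,D).
$$
The right side is $O(\|C\|_F\|D\|_F)$.
\end{lem}

\begin{proof}
Write $u=\Lambda x$ with $\Lambda=(R_e^{1/2},ZR_v^{1/2})$, so that $\Lambda\Lambda^\top=\Sigma$. With $M=\Lambda^\top C\Lambda$,
\begin{equation}
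Nq(C)=\sum_iM_{ii}(x_i^2-1)+2\sum_{j<i}M_{ij}x_ix_j.
\label{eq:orth}
\end{equation}
By (C1), the variables $x_i^2-1$ and $x_ix_j$ are centered and mutually orthogonal, with variances $Ex_i^4-1$ and $1$. So, with $M'=\Lambda^\top D\Lambda$, the expectation equals $2\tr(MM')+\sum_i(Ex_i^4-3)M_{ii}M'_{ii}$, which is the stated formula. The bound follows from the Cauchy--Schwarz inequality and $\|M\|_F\le\|\Sigma\|\|C\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
\label{app:a}

\noindent{\bf Step 1: removing $L$.}
Each term of $C_a-W_a=-(XL)^\top W_aQ-W_aXL$, and of its first derivatives, has bounded spectral norm and rank at most $p$. Its Frobenius norm is therefore $O(1)$. Every $N\times N$ matrix with bounded spectral norm has Frobenius norm $O(N^{1/2})$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:cov}, replacing $C_a,C_{a(b)}$ by $W_a,W_{a(b)}$ thus costs $O(N^{1/2})$ in each of the following, evaluated at $t=0$:
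\begin{equation}
\begin{aligned}
NJ&=A+O(N^{1/2}),\\
N(J_{(b)})_{ac}&=(H_a)_{bc}+O(N^{1/2}),\\
N^2E(g_ag_c)&=(2B+\widetilde B)_{ac}+O(N^{1/2}),\\
N^2E(g_{a(b)}g_c)&=(2K_a+\widetilde K_a)_{bc}+O(N^{1/2}).
\end{aligned}
\label{eq:four}
\end{equation}
The factor $\frac12$ in $H_a$ is $\int_0^1s\,ds$. All four leading terms are $O(N)$, and (C3) gives $J(0)^{-1}=NA^{-1}+O(N^{-1/2})=O(1)$.

\medskip
\noindent{\bf Step 2: the fixed point.}
By (C2), $J$ and its first two derivatives are bounded. Since $J(0)^{-1}=O(1)$, the same holds for $J^{-1}$ on a fixed ball $|t|\le\delta_0\le1$.

Let $S$ be the sum of $|q(C)|$ over the finitely many matrices $C=I$, $C_a$, $C_{a(b)}$, $C_{a(bc)}$. Lemma \ref{lem:cov} gives $ES^2=O(N^{-1})$. The derivatives of $g$ at $0$ of orders $0,1,2$ are $\lesssim S$. Also $|g'''(t)|\lesssim1+|u|^2/N\lesssim1+S$, because $|u|^2/N=q(I)+\tr(\Sigma)/N$. Integrating from $0$ gives $|g^{(j)}(t)|\lesssim S+|t|^{3-j}$. By the product rule, there is a constant $\gamma$ such that
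\begin{equation}
|T^{(j)}(t)|\le\gamma(S+|t|^{3-j}),\qquad j=0,1,2,\quad |t|\le\delta_0.
\label{eq:T}
\end{equation}
In particular, $|z|\lesssim S$ and $|w|\lesssim S^2$.

Fix $\delta\le\min\{\delta_0,1/(4\gamma)\}$. The event $\{S\le\delta^2\}$ has probability $1-O(N^{-1})$. On it, (\ref{eq:T}) gives $|T(0)|\le\delta/4$ and $|T'(t)|\le1/2$ for $|t|\le\delta$. So $T$ is a contraction of this ball into itself. Its unique fixed point is $d=\widehat\psi-\psi$ by (\ref{eq:fp}), and $|d|\le2|T(0)|\lesssim S$. On the segment from $0$ to $d$, both $|T'|$ and $|T''|$ are then $\lesssim S$, so
\begin{equation}
\begin{aligned}
|d-z|&=|T(d)-T(0)|\lesssim S^2,\\
|d-z-w|&\le|T(d)-T(0)-T'(0)d|+|T'(0)(d-z)|\lesssim S^3.
\end{aligned}
\label{eq:rem}
\end{equation}
As $S=O_p(N^{-1/2})$, this proves the expansion.

\medskip
\noindent{\bf Step 3: the two expectations.}
Evaluate everything at $t=0$. From $z=J^{-1}g$ and (\ref{eq:four}), we get $E(z)=0$ and $E(zz^\top)=V+O(N^{-3/2})$. Differentiating $JT=g$ in the direction $z$ gives
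$$
(Jw)_a=\sum_bg_{a(b)}z_b-\sum_{b,c}(J_{(b)})_{ac}z_bz_c.
$$
Take expectations, using $z_b=\sum_c(J^{-1})_{bc}g_c$ in the first sum. By (\ref{eq:four}),
$$
N\,E(Jw)_a=\sum_{b,c}\big\{(2K_a+\widetilde K_a)_{bc}(A^{-1})_{bc}-(H_a)_{bc}V_{bc}\big\}+O(N^{-1/2}).
$$
Multiplying by $(NJ)^{-1}=A^{-1}+O(N^{-3/2})$ gives $E(w)=\mu+O(N^{-3/2})$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We need one moment bound. With six moments it follows from the inequality of Whittle (1960) for quadratic forms. To reach five, we use the telescoping argument familiar from inequalities of Rosenthal (1970) type.

\begin{lem}
\label{lem:tail}
If $\max_iE|x_i|^5=O(1)$ and $C$ is nonrandom and symmetric with $\|C\|=O(1)$, then $E\min\{q(C)^2,|q(C)|^3\}=O(N^{-3/2})$.
\end{lem}

\begin{proof}
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\min(1,|s|)$. Then
$$
\tfrac16\min(s^2,|s|^3)\le\phi(s)\le\min(s^2,|s|^3)\le|s|^{5/2}.
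$$
Since $\phi''(s+t)\le|s|+\phi''(t)$, integrating twice in $t$ gives
$$
\phi(s+t)\le\phi(s)+\phi'(s)t+\tfrac12|s|t^2+\phi(t).
$$
By (\ref{eq:orth}), $q(C)$ is the sum of the martingale differences
$$
\xi_i=N^{-1}\{M_{ii}(x_i^2-1)+2x_i\eta_i\},\qquad \eta_i=\sum_{j<i}M_{ij}x_j.
$$
Apply the last inequality with $s=s_i=\sum_{j<i}\xi_j$ and $t=\xi_i$, and sum over $i$. The linear terms have mean zero, so
$$
E\phi\{q(C)\}\le\sum_i\big\{\tfrac12E(|s_i|\xi_i^2)+E\phi(\xi_i)\big\}.
$$
Let $r_i$ be the length of the $i$th row of $M$. Then $r_i\le\|M\|\lesssim1$, $\sum_ir_i^2=\|M\|_F^2\lesssim N$ and $E\eta_i^4\lesssim r_i^4$. Also $Es_i^2\le Eq(C)^2\lesssim N^{-1}$. Integrating out $x_i$ and using the Cauchy--Schwarz inequality,
$$
E(|s_i|\xi_i^2)\lesssim N^{-2}E\{|s_i|(M_{ii}^2+\eta_i^2)\}\lesssim N^{-5/2}r_i^2.
$$
The fifth moment gives $E\phi(\xi_i)\le E|\xi_i|^{5/2}\lesssim N^{-5/2}r_i^{5/2}\lesssim N^{-5/2}r_i^2$. Summing over $i$ proves the lemma.
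\end{proof}

Now let $d=\widehat\psi-\psi$ on the whole sample space, and put
$$
R=|d-z-w|+\|dd^\top-zz^\top\|.
$$
If $S\le\delta^2$, then $R\lesssim S^3$ by (\ref{eq:rem}). If $S>\delta^2$, the growth condition gives $|d|\lesssim1+S\lesssim S$, and so $R\lesssim S^2$. Thus $R\lesssim\min(S^2,S^3)$ everywhere. Since $S$ is a sum of a fixed number of terms $|q(C)|$, Lemma \ref{lem:tail} yields $ER=O(N^{-3/2})$. Part (a) now gives
$$
E(d)=\mu+O(N^{-3/2}),\qquad E(dd^\top)=V+O(N^{-3/2}).
$$
Finally, $E(d)E(d)^\top=O(N^{-2})$, which proves (\ref{eq:main}). \qed

\subsection{Proof of Proposition \ref{prp:ex}}

In all cases $XL=N^{-1}\mathbf 1\mathbf 1^\top$, $L\Sigma L^\top=N^{-1}$ and $0<\mathbf 1^\top W_1\mathbf 1\le N$, so the printed hypotheses hold. When $W_1=I$, equation (\ref{eq:ee}) reads $\sigma(\widehat\psi)=s^2$, where $s^2$ is the unbiased sample variance.

(a) Here $\Var(\widehat\psi)\ge\Var\{E(s^2\mid\tau)\}=\Var(\tau^2)>0$, whereas $V=(2+K_e)/N$.

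(b) The root $\widehat\psi=|y_1-\bar y|/(1-N^{-1})^{1/2}$ is the absolute value of a standard normal variable. It is inconsistent, and its bias is $(2/\pi)^{1/2}-1$ for every $N$. On the other hand, $A=2\lambda$, $V=1/2$, $H_1=\lambda$ and $K_1=\widetilde K_1=0$, so $\mu=-1/4$.

(c) Conditions (C1)--(C3) hold, and $0<\widehat\psi\le s^2\le2|u|^2/N$. Since $\sigma$ is linear near $1$ and $W_1$ is constant, $\mu=0$. However, $Es^2=1$ and $\sigma(3)=4$, so
$$
E(\widehat\psi-1)=-E(\widehat\psi-2)_+^4\le-P(s^2\ge4).
$$
We have $(N-1)s^2\ge(\varepsilon_i-\varepsilon_1)^2/2$ for every $i$. Hence $s^2\ge4$ whenever $|\varepsilon_1|\le N^{1/2}$ and $\max_{i\ge2}|\varepsilon_i|\ge4N^{1/2}$. The probability of this event has exact order $N^{1-\nu/2}$, which is not $O(N^{-3/2})$ because $\nu<5$. \qed

\end{document}
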